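# Sharp Bounds on the Local Maxima of PCA-L1 for Symmetric Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The PCA-L1 algorithm returns a local maximum of the L1 dispersion, which on general data can be arbitrarily worse than the global maximum. It is shown that for a symmetric log-concave distribution in any dimension, every local maximum of the population dispersion attains at least $\sqrt{2/3}$ of the optimum. If the second greedy component has less than $1/\sqrt2$ times the dispersion of the first, every local maximum is global. Both constants are best possible, and both follow from a sharp two-sided curvature inequality. For sufficiently large samples, the guarantees are attained, up to any fixed accuracy, by a randomly perturbed PCA-L1 whose number of iterations is polylogarithmic in the dimension.

**Index Terms**

PCA-L1, local maximum, log-concave distribution, centroid body, uniform convexity.

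## I. Introduction

Principal component analysis (PCA) becomes less sensitive to outliers when the variance of a projection is replaced by its mean absolute value, the L1 dispersion. In [1], Kwak introduced the PCA-L1 iteration for this objective and proved that it stops at a local maximum. The value of that maximum was not estimated, and in general it cannot be. For the four points $(\pm1,\pm a)$ with small $a>0$, the vertical direction is a local maximum with only $a$ times the optimal dispersion.

Several guarantees have been obtained since. In [2], the problem was shown to be NP-hard, and a semidefinite program was rounded to a ratio arbitrarily close to $\sqrt{2/\pi}\approx0.798$ on arbitrary data. In [3], an exact algorithm was given whose cost is exponential in the rank. Neither result evaluates the points at which PCA-L1 stops. In [4], local convergence rates for smooth iterations of this type were expressed through the Hessian at the limit point. For elliptical distributions, the population problem reduces to an eigenvalue problem, and in [5] and [6] its extrema were related to the sources of an independent component model.

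In this paper, we ask how poor a local maximum can be when the data fill a convex region, with neither ellipticity nor independence assumed. For symmetric log-concave distributions, the worst ratio for the population objective is exactly $\sqrt{2/3}\approx0.816$. We also find the exact gap between the first two greedy components of [1] that excludes non-global maxima. Classical moment comparisons give the ratio $\sqrt{2/3}$ for one particular direction, the leading eigenvector of the covariance matrix. They cannot control local maxima, since the four points above also have comparable first and second moments in every direction.

Geometrically, the dispersion is the support function of a centroid body, whose smoothness and positive curvature go back to Petty [7]. Quantitative convexity of the analogous $L_p$ norms has been derived from that of the space $L_p$ [8], [9], which gives nothing at $p=1$. We obtain the optimal dimension-free constants at $p=1$. To our knowledge, these constants and their consequences for PCA-L1 are new.

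Section II sets up the problem. Section III solves it for the population objective, Section IV treats finite datasets, and Section V concludes.

## II. Problem formulation

For data $x_1,\dots,x_n\in\mathbb R^d$ with $d\ge2$, let
$$\hat f(w)=\frac1n\sum_i|w^Tx_i|,\qquad \hat z(w)=\frac1n\sum_i p_ix_i,$$
where the polarity $p_i$ is $-1$ if $w^Tx_i<0$ and $1$ otherwise. A *flipping step* of PCA-L1 replaces a unit vector $w$ by $w^+=\hat z(w)/\|\hat z(w)\|$. If $\hat z(w)=0$, we set $w^+=w$. Here, $\|\cdot\|$ is the Euclidean or spectral norm. As in [1],
$$\hat f(w)\le\|\hat z(w)\|\le\hat f(w^+).\tag{1}$$

The population objective of a random vector $x$ is $f(w)=E|w^Tx|$. We call $f$ *admissible* if it equals the dispersion of some even log-concave density on $\mathbb R^d$. This covers uniform distributions on origin-symmetric convex bodies and full-rank linear mixtures of independent symmetric log-concave sources. It also covers all nondegenerate centered elliptical distributions with a finite mean. Multiplying $x$ by an independent positive scalar with a finite mean only rescales $f$, so the variance may be infinite.

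Let $w^*$ maximize $f$ on the unit sphere. The first two greedy dispersions are
$$g_1=f(w^*),\qquad g_2=\max\{f(v):\|v\|=1,\ v\perp w^*\}.$$
We also define the following analogues of singular values, for which $\sigma_1=g_1$:
$$\sigma_j=\min_{\dim V=d-j+1}\ \max_{v\in V,\ \|v\|=1}f(v).$$

Three known facts will be used.

1) Linear images of log-concave random vectors are log-concave [11].
2) If $p$ is a log-concave density on $\mathbb R^k$ with zero mean, then
$$N(y)=\Big((k+1)\int_0^\infty r^kp(ry)\,dr\Big)^{-1/(k+1)}$$
is the gauge of a convex body $K=\{N\le1\}$ [10], [11]. By polar coordinates, $\int_K\varphi=\int\varphi p$ for every continuous $\varphi$ that is positively homogeneous of degree one.
3) For an origin-symmetric convex body $K$, the norm $f_K(w)=\int_K|w^Ty|\,dy$ is $C^2$ away from the origin [7].

Thus an admissible $f$ is a $C^2$ norm, with $w^T\nabla f(w)=f(w)$ and $\nabla^2f(w)w=0$. In the population, $\hat z$ becomes $\nabla f$, and the fixed points of PCA-L1 are the unit vectors with $\nabla f(w)=f(w)w$. The Jacobian of the step at such a point is $J(w)=\nabla^2f(w)/f(w)$. Let
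$$Q(w)=\tfrac12\nabla^2(f^2)(w)=\nabla f(w)\nabla f(w)^T+f(w)\nabla^2f(w).\tag{2}$$

We call a unit vector $w$ *$\epsilon$-stable* if $\|Q(w)\|\le(1+\epsilon)f(w)^2$. At a fixed point, $Q=f^2(ww^T+J)$ and $Jw=0$. A local maximum on the sphere is a fixed point with $J\preceq I$, so it is $0$-stable.

## III. Solution: sharp bounds on the local maxima

### A. A curvature inequality

**Theorem 1:** If $f$ is admissible, then for all $u\ne0$ and all $v$,
$$\tfrac12f(u)\,v^T\nabla^2f(u)v\ \le\ f(v)^2-\big(v^T\nabla f(u)\big)^2\ \le\ \tfrac32f(u)\,v^T\nabla^2f(u)v.\tag{3}$$

For a Gaussian distribution, the middle term equals $f(u)\,v^T\nabla^2f(u)v$. The right inequality is proved by matching moments with a parallelogram. This is a planar form of a crossing argument familiar from one-dimensional moment problems; see, e.g., [12].

*Proof:* All terms vanish if $v$ is parallel to $u$. Otherwise, Facts 1 and 2, applied to the projection onto $(u,v)$ of the log-concave density, give $f(au+bv)=f_K(a,b)$ for a symmetric convex body $K\subset\mathbb R^2$ with gauge $N$. It therefore suffices to treat $f_K$. We may change coordinates linearly, and we may multiply $f$, $u$ or $v$ by positive constants.

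The substitution $y=\pm r(-\tau,1)$ gives $f_K(1,t)=\frac23\int|t-\tau|\,N(-\tau,1)^{-3}d\tau$, so that
$$\frac{d^2}{dt^2}f_K(1,t)=\tfrac43N(-t,1)^{-3}.\tag{4}$$
With $K_+=K\cap\{y_1\ge0\}$, we have
$$f_K(e_1)=2\int_{K_+}y_1,\qquad\nabla f_K(e_1)=2\int_{K_+}y,\qquad\nabla^2f_K(e_1)=\frac{4\,e_2e_2^T}{3N(e_2)^3}.\tag{5}$$

We also need the classical centroid bound for a concave function $h\ge0$ on $[-1,1]$:
$$\Big|\int t\,h(t)\,dt\Big|\le\frac13\int h(t)\,dt.\tag{6}$$
To see it, note that $h(t)/(1+t)$ is non-increasing, while $(1-3t)(1+t)$ has integral zero and changes sign once, from positive to negative. Hence $\int(1-3t)h\ge0$, and reflection gives the other sign.

*Left inequality.* Take $u=e_1$ and $v=e_2$, and scale the axes so that $N(e_1)=N(e_2)=1$. Let $K_1$ and $K_2$ be the parts of $K_+$ above and below the horizontal axis, and put
$$a_j=\int_{K_j}y_1,\qquad b_j=\int_{K_j}|y_2|.$$
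By (5), the claim is $a_1+a_2\le12b_1b_2$.

The set $K_1$ contains the triangle with vertices $0,e_1,e_2$, over which both coordinates integrate to $1/6$. For $y\in K_1$, the segment from $y$ to $-e_2$ crosses the horizontal axis at $y_1/(1+y_2)$, which must be at most $1$. Together with the same argument for $-e_1$, this gives $|y_1-y_2|\le1$.

Consequently, the cap $K_1\cap\{y_1+y_2\ge1\}$ has the form $0\le y_1+y_2-1\le h(t)$, where $t=y_1-y_2\in[-1,1]$ and $h$ is concave. On the cap, $2y_2-y_1\ge(1-3t)/2$, whose integral is nonnegative by (6). The same reasoning applies to $K_2$, so
$$b_j\ge\tfrac16,\qquad a_j\le2b_j-\tfrac16.\tag{7}$$
It follows that $12b_1b_2-a_1-a_2\ge12(b_1-\frac16)(b_2-\frac16)\ge0$.

*Right inequality: reduction to a parallelogram.* Take $u=e_1$ and let $v$ be arbitrary. After a scaling and a shear that preserve $y_1$, we may assume $N(e_2)=1$ and $K\subset\{|y_2|\le1\}$. Then $K_+=\{|y_2|\le1,\ 0\le y_1\le h(y_2)\}$ with $h$ concave. Define $\beta$ and $\alpha>0$ by
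$$\beta=\tfrac32\int t\,h(t)\,dt,\qquad2\alpha^2+\tfrac23\beta^2=\int h^2.$$
Bessel's inequality and (6) give $\alpha\ge\frac12\int h\ge|\beta|$. The parallelogram
$$P=\{|y_2|\le1,\ |y_1-\beta y_2|\le\alpha\}$$
therefore has $e_2$ on its boundary, and $P_+=\{|y_2|\le1,\ 0\le y_1\le\alpha+\beta y_2\}$. By construction, $\int_{P_+}y=\int_{K_+}y$. Hence, by (5), $f_P$ and $f_K$ have the same value, gradient and Hessian at $u$.

We claim that $f_K(v)\le f_P(v)$. This is clear if $K_+\subset P_+$. Otherwise, the line $y_1=\alpha+\beta y_2$ meets $K_+$ in a segment with linearly independent endpoints $q_1,q_2$. Write $y=c_1q_1+c_2q_2$, and define the linear function
$$\ell(y)=c_1|v^Tq_1|+c_2|v^Tq_2|.$$

- If $y\in K_+\setminus P_+$, then $c_1+c_2>1$ and $y/(c_1+c_2)$ lies on the segment. Thus $c_1,c_2\ge0$, and $|v^Ty|\le\ell(y)$.
- If $y\in P_+\setminus K_+$, then $c_1+c_2\le1$ and $y$ is outside the triangle $0,q_1,q_2$. Thus some $c_j$ is negative, and $|v^Ty|\ge\ell(y)$.

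Therefore $\int(1_{P_+}-1_{K_+})(|v^Ty|-\ell(y))\,dy\ge0$. The term with $\ell$ vanishes because the moments agree, and the claim follows. It remains to prove the right inequality for parallelograms, or equivalently for the square.

*Right inequality: the square.* Up to a constant factor, $f(a,b)=f(b,a)=|a|+b^2/(3|a|)$ for $|b|\le|a|$. By symmetry, take $u=(1,s)$ with $0\le s\le1$. Then $\nabla f(u)=(1-s^2/3,\ 2s/3)$, and the right side of (3) equals $(1+s^2/3)(v_2-sv_1)^2$. Up to scaling, $v$ is $(1,t)$ or $(t,1)$ with $|t|\le1$.

If $v=(1,t)$, then $f(v)-v^T\nabla f(u)=(t-s)^2/3$ and $f(v)+v^T\nabla f(u)\le8/3$. The middle term of (3) is thus at most $\frac89(t-s)^2$, which suffices.

If $v=(t,1)$, then nine times the difference between the right side and the middle term is
$$\begin{aligned}&(3t-s^2t+2s)^2+(9+3s^2)(1-st)^2-(3+t^2)^2\\&\qquad=4s^2(1-st)^2+(t-s)^2(3-t^2-2st)\ \ge\ 0.\end{aligned}$$
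This completes the proof. ■

By (2) and (3), for all $u\neq0$ and all $v$,
$$\tfrac23f(v)^2\le v^TQ(u)v\le2f(v)^2.\tag{8}$$
Taylor's formula then gives
$$f(u+v)^2\ge f(u)^2+2f(u)\,v^T\nabla f(u)+\tfrac23f(v)^2.\tag{9}$$

### B. Dispersion at the fixed points

**Theorem 2:** Let $f$ be admissible.

a) Every $\epsilon$-stable vector satisfies $f(w)^2\ge\frac{2}{3(1+\epsilon)}g_1^2$. In particular, every local maximum satisfies $f(w)\ge\sqrt{2/3}\,g_1$.

b) If $w$ is a fixed point and exactly $k$ eigenvalues of $J(w)$ exceed $1$, then
$$\sqrt{2/3}\,\sigma_{k+1}\le f(w)\le\sqrt2\,\sigma_{k+1}.$$

c) A fixed point with $\|J(w)\|\le2/3$ is a global maximum.

*Proof:* For a), apply (8) with $u=w$ and $v=w^*$.

For b), $f(w)^2$ is the $(k+1)$-th largest eigenvalue of $Q(w)=f(w)^2(ww^T+J)$. By (8) and the Courant–Fischer theorem, this eigenvalue lies between $\frac23\sigma_{k+1}^2$ and $2\sigma_{k+1}^2$.

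For c), let $v$ be a unit vector at angle $\theta$ from $w$. Then (3) gives
$$f(v)^2\le f(w)^2\big(\cos^2\theta+\tfrac32\|J\|\sin^2\theta\big)\le f(w)^2.\qquad■$$

For the power method with distinct eigenvalues, a fixed point with $k$ unstable directions is the $(k+1)$-th principal component. Part b) shows that the dispersions of the fixed points of PCA-L1 obey the same rule up to absolute constants.

### C. Global optimality under a gap

**Theorem 3:** Let $f$ be admissible and $g_2<g_1/\sqrt2$. Then $\pm w^*$ are the only local maxima, and $\|J(w^*)\|\le2(g_2/g_1)^2<1$. More generally, if $w$ is $\epsilon$-stable with $\epsilon\le1/200$, its angle $\theta$ with the line through $w^*$ satisfies
$$\tan\theta\le\frac{\sqrt\epsilon}{1-\sqrt2\,g_2/g_1}.\tag{10}$$

*Proof:* Normalize $g_1=1$. The bound on $J(w^*)$ is the left inequality of (3) with $u=w^*$ and $v\perp w^*$. Since local maxima are $0$-stable, it remains to prove (10).

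Changing the sign of $w$ if necessary, write $w=cw^*+sv$, where $c=\cos\theta$, $s=\sin\theta$, and $v\perp w^*$ is a unit vector. Put
$$\dot w=-sw^*+cv,\qquad\kappa=-\frac{\dot w^T\nabla f(w)}{f(w)},\qquad\lambda=\frac{\dot w^T\nabla^2f(w)\dot w}{f(w)}.$$
Both summands in (2) are positive semidefinite, so stability implies $\kappa^2\le\epsilon$ and $\lambda\le1+\epsilon$.

Firstly, we show that $\theta<\pi/4$. Applying (3) at $w$ to the vectors $w^*=cw-s\dot w$ and $v=sw+c\dot w$ gives
$$1\le f(w)^2\big[(c+\kappa s)^2+\tfrac32\lambda s^2\big],\qquad f(w)^2\big[(s-\kappa c)^2+\tfrac12\lambda c^2\big]\le\tfrac12.$$
Comparing the brackets, we get
$$2s^2-c^2-\lambda\big(\tfrac32s^2-c^2\big)\le6\kappa sc+\kappa^2\le3\sqrt\epsilon+\epsilon.$$
If $s^2\ge1/2$, the left side is at least $\frac14-\frac32\epsilon$. This is impossible for $\epsilon\le1/200$.

Secondly, let $G(t)=f(w^*+tv)^2$ for $t\ge0$. We have $G(0)=1$, $G'(0)=0$ and $G(t)\le1+t^2$, and (8) gives $0\le G''\le4g_2^2$. Multiplying by $G'\ge0$ and integrating yields $G'^2\le8g_2^2(G-1)$. Since $y/(1+y^2)$ increases on $[0,1]$, for $t\le1$ we obtain
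$$\frac{G'}{2G}\le\sqrt2\,g_2\frac{\sqrt{G-1}}{G}\le\sqrt2\,g_2\frac{t}{1+t^2}.$$
With $t=\tan\theta$, we have $f(w)^2=G(t)/(1+t^2)$. Differentiating its logarithm with respect to $\theta$ gives
$$\kappa=t-(1+t^2)\frac{G'}{2G}\ge(1-\sqrt2\,g_2)\,t.$$
Since $\kappa\le\sqrt\epsilon$, this proves (10). ■

### D. Examples

The following examples show that the constants are optimal. Suppose that the coordinates of $x$ are independent, symmetric and log-concave, and that the first has density $p$. Then $e_1$ is a fixed point, and for $v\perp e_1$,
$$v^T\nabla^2f(e_1)v=2p(0)\,E(v^Tx)^2.$$

*A box.* Let $x$ be uniform on $[-1,1]\times[-a,a]^{d-1}$. Then $J(e_1)=\frac23a^2I$ on $e_1^\perp$, and $f(e_2)=af(e_1)$. The right inequality of (3) is an equality for $u=e_1$ and $v=e_2$. For every $a<\sqrt{3/2}$, the vector $e_1$ is a strict local maximum with $f(e_1)\le g_1/a$. Thus $\sqrt{2/3}$ cannot be increased in any dimension.

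*Laplace coordinates.* Let the coordinates be Laplace variables with mean absolute values $1,a,\dots,a$. Then $J(e_1)=2a^2I$ on $e_1^\perp$, and the left inequality of (3) is an equality for $u=e_1$ and $v=e_2$. For $a>1/\sqrt2$, the fixed point $e_1$ has $d-1$ unstable directions, while $f(e_1)=1$ and $\sigma_d\le a$. Thus the factor $\sqrt2$ in Theorem 2b) cannot be decreased.

*The gap.* Take $d=2$ in the last example. With $A=|w_1|$ and $B=a|w_2|$,
$$f(w)=A+\frac{B^2}{A+B},\qquad f(w)^2=A^2+B^2+\frac{A^2B^2}{(A+B)^2}.$$
At $a=1/\sqrt2$, we have $A^2+2B^2=1$ on the unit circle, so $\pm e_1$ are the only maximizers and $g_2/g_1=1/\sqrt2$. For slightly larger $a$, the maximizers remain near $\pm e_1$, but $e_1$ becomes a local minimum. By symmetry, both arcs of angles $(-\pi/4,0)$ and $(0,\pi/4)$ contain maximizers, and their endpoints are not maximizers.

Now shear the distribution so that its dispersion becomes $f(w_1+\tau w_2,w_2)$, with small $\tau>0$. Since $f$ increases strictly with $A$, the values fall on the first arc and rise on the second. The maximum over the closure of the first arc is still attained in its interior, and it is no longer global. Hence non-global local maxima occur with $g_2/g_1$ arbitrarily close to $1/\sqrt2$.

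### E. Multiple features and skewed distributions

By Fact 1, the restriction of an admissible $f$ to a subspace is admissible. Theorems 2 and 3 therefore apply at every stage of the greedy search of [1]. Whichever local maxima $w_1,w_2,\dots$ are selected,
$$f(w_j)\ \ge\ \sqrt{2/3}\max_{\|v\|=1,\ v\perp w_1,\dots,w_{j-1}}f(v)\ \ge\ \sqrt{2/3}\,\sigma_j.$$

Without symmetry, we obtain a weaker constant, which we do not claim to be optimal.

**Corollary 1:** For a log-concave density with zero mean, every local maximum of $f$ satisfies $f(w)\ge0.43\,g_1$.

*Proof:* The planar body $K$ of Fact 2 now has its centroid at the origin, so $-K\subset2K$ by Minkowski's centroid theorem. Put
$$N_0(y)=\frac{N(y)+N(-y)}2,\qquad\omega(y)=\frac{N(y)^{-3}+N(-y)^{-3}}2.$$
Then $N_0$ is a norm. If $N(-y)/N(y)=e^{2b}\in[\frac12,2]$, then $\omega N_0^3=\cosh(3b)\cosh^3b$, which lies in $[1,\mu]$ for $\mu=243/128$.

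In polar coordinates, $f_K(w)=\frac13\int_{S^1}|w^Ty|\,\omega(y)$. For $u=e_1$ and $v=e_2$, the middle term of (3) is four times the product of the integrals of $|y_2|\omega/3$ over $\{y_1y_2>0\}$ and $\{y_1y_2<0\}$. The factors on the right side are $f_K(e_1)$ and $\frac43\omega(e_2)$, and both increase with $\omega$.

Comparison with the symmetric body $\{N_0\le1\}$ thus proves the right inequality of (3) with $\frac32\mu^2$ in place of $\frac32$. At a local maximum, this gives $g_1^2\le\frac32\mu^2f(w)^2$, and $\sqrt{2/3}/\mu>0.43$. ■

## IV. Results for finite datasets

The sample objective is piecewise linear and may have very shallow local maxima that $f$ does not have. The results of this section therefore involve a neighborhood or a perturbation of prescribed size. Throughout, $f$ is admissible, and
$$\delta_0=\sup_{\|w\|=1}\frac{|\hat f(w)-f(w)|}{g_1},\qquad\delta_1=\sup_{\|w\|=1}\frac{\|\hat z(w)-\nabla f(w)\|}{g_1}.$$
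Note that $\delta_0\le\delta_1$. All constants hidden in $O(\cdot)$ are absolute.

### A. Sampling error

**Lemma 1:** For $n\ge2$ independent samples from an even log-concave density, $E\delta_0=O(\sqrt{d/n})$ and $E\delta_1=O(\sqrt{d/n}\,\log n)$. For independent samples from any distribution with admissible $f$, $E\delta_1\to0$ as $n\to\infty$.

*Proof:* We use two standard bounds on the expected supremum of the difference between sample and population means [13].

- For the functions $\varphi(v^Tx)$ with $\|v\|=1$, where $\varphi$ is a fixed 1-Lipschitz function with $\varphi(0)=0$, it is at most $4\sqrt{E\|x\|^2/n}$.
- For indicators of intersections of two half-spaces, a class of VC dimension $O(d)$, it is $O(\sqrt{d/n})$.

Normalize $g_1=1$. In the log-concave case, the unit projections have exponential tails with absolute constants [11], and so $E\|x\|^2=O(d)$. The first bound gives the claim for $\delta_0$.

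The quantity $\delta_1$ is the largest deviation for the functions $\operatorname{sign}(w^Tx)\,v^Tx$. Clip $v^Tx$ to $[-B,B]$, and write the clipped value as $\int_0^B(1_{v^Tx>t}-1_{v^Tx<-t})\,dt$. By the second bound, the clipped part contributes $O(B\sqrt{d/n})$. The remainder has absolute value $(|v^Tx|-B)_+$. When $B$ is a large multiple of $\log n$, its mean is $O(1/n)$, and it contributes $O(\sqrt{d/n})$ by the first bound.

In the general case, bound the remainder by $(\|x\|-B)_+$, and let first $n$ and then $B$ tend to infinity. ■

### B. Local maxima of the sample objective

**Theorem 4:** Let $0<r\le1$. If a unit vector $w$ maximizes $\hat f$ among the unit vectors within distance $r$ of $w$, then
$$f(w)^2\ge\big(\tfrac23-20\,\delta_0/r^2\big)g_1^2.$$

*Proof:* The normalizations $v_\pm$ of $w\pm\frac r2w^*$ lie within distance $r$ of $w$. Hence $f(v_\pm)\le f(w)+2\delta_0g_1$, which implies $f(v_\pm)^2\le f(w)^2+4\delta_0g_1^2$. Averaging (9) over the two signs gives
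$$f(w)^2+\frac23\cdot\frac{r^2}4g_1^2\le\Big(1+\frac{r^2}4\Big)\big(f(w)^2+4\delta_0g_1^2\big).$$
Rearranging proves the claim. ■

For log-concave data and a fixed radius and accuracy, $O(d)$ samples are therefore enough with any fixed probability below one. Corrupted samples are also covered, since moving each $x_i$ to $x_i'$ changes $\delta_0$ by at most $\sum_i\|x_i-x_i'\|/(ng_1)$.

### C. Algorithm: perturbed PCA-L1

In Step 4b of [1], a random perturbation is used to break ties. Here it is also used to test the current solution.

(Algorithm: perturbed PCA-L1, with parameters $r,T,M$)

1) Initialization: Let $w$ be the coordinate vector with the largest $\hat f$.
2) Trial: Draw $\Delta$ uniformly from the sphere of radius $r$. Set $w_0=(w+\Delta)/\|w+\Delta\|$, and compute $w_1,\dots,w_T$ by flipping steps.
3) Acceptance: If $\hat f(w_T)\ge(1+r^2)\hat f(w)$, set $w\leftarrow w_T$. Otherwise, the trial fails.
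4) Termination: After $M$ consecutive failures, output $w$. Otherwise, go to Step 2.

**Theorem 5:** There are absolute constants $C,c_0>0$ with the following property. For $\epsilon,q\in(0,\frac12)$, let
$$T=\lceil C\epsilon^{-1}\log(d/\epsilon)\rceil,\qquad r=c_0T^{-2},\qquad M=\lceil C\log(T/q)\rceil.$$
If $\delta_1\le r^2/\sqrt d$, the algorithm stops after $O(T^5M\log d)$ flipping steps, and its output is $\epsilon$-stable with probability at least $1-q$.

The output then satisfies Theorem 2a), and it satisfies (10) under the hypotheses of Theorem 3. Each step costs $O(nd)$ operations. By Lemma 1, $n=d^2\operatorname{poly}(\log d,1/\epsilon)$ symmetric log-concave samples meet the condition on $\delta_1$ with probability $0.99$.

The proof follows the coupling method of Jin *et al.* [14] for escaping saddle points. That method requires a Lipschitz Hessian, which the planar reduction supplies without any dependence on $d$.

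**Lemma 2:** If $f(w)=1$ and $f(u-w)\le1/4$, then for all $v$,
$$|v^T(Q(u)-Q(w))v|\le162\,f(u-w)f(v)^2.$$

*Proof:* For any linearly independent $u,v$, let $\phi(t)=f(u+tv)$, and let $N$ be the gauge in (4). By (7), $a_j\le2b_j$. Undoing the scaling of the axes, this becomes $N(e_1)/N(e_2)\le2f(v)/f(u)$. Hence (4) gives
$$\limsup_{t\to0}\frac{|\phi''(t)-\phi''(0)|}{|t|}\le6\,\phi''(0)\frac{f(v)}{f(u)}.$$
Since $|\phi'|\le f(v)$, the corresponding bound for $v^TQ(u+tv)v=\phi'^2+\phi\phi''$ is $9f(v)\phi''(0)$. By (3), this is at most $18f(v)^3/f(u)$. The bound is trivial when $v$ is parallel to $u$.

Thus, on $\{u:f(u-w)\le1/4\}$, the third derivative of any sufficiently fine mollification of $f^2/2$ satisfies $|D^3[v,v,v]|\le36f(v)^3$. Polarization of a symmetric trilinear form costs at most the factor $3^3/3!$, so $|D^3[h,v,v]|\le162f(h)f(v)^2$. Integrating from $w$ to $u$ and removing the mollification proves the lemma. ■

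*Proof of Theorem 5:* Some coordinate vector has $f(e_j)\ge g_1/\sqrt d$. Since $\hat f(w)$ never decreases, for small $c_0$ both $f(w)$ and $\hat f(w)$ stay between $g_1/(2\sqrt d)$ and $2g_1$. There are therefore $O(r^{-2}\log d)$ acceptances, which gives the number of steps. By a union bound, it suffices to show that a trial succeeds with probability at least $1/8$ whenever $w$ is not $\epsilon$-stable.

Fix such a $w$ and normalize $f(w)=1$. Then $g_1\ge1$ and $\delta_1g_1\le2r^2$. Let $e$ be a unit leading eigenvector of $Q=Q(w)$, with eigenvalue $\Lambda$. We have $\Lambda>1+\epsilon$, and $\Lambda\ge\frac23g_1^2$ by (8).

Put $\Delta'=\Delta-2(e^T\Delta)e$. The event $|e^T\Delta|\ge r/(2\sqrt d)$ has probability at least $1/2$. We show that on this event one of the four identically distributed perturbations $\pm\Delta,\pm\Delta'$ succeeds, which gives the bound $1/8$. Suppose that all four fail.

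Firstly, the iterates stay near $w$. By (1) and the failure of the trials,
$$f(w\pm\Delta)^2\le(1+O(r^2))\|w\pm\Delta\|^2.$$
By (9), the two left sides add up to at least $2+\frac43f(\Delta)^2$, while the two squared norms add up to $2+2r^2$. Hence $f(\Delta)=O(r)$ and $f(w_0)=1+O(r^2)$. By (1) again, $f(w_t)=1+O(r^2)$ for $t\le T$, and $\|\hat z(w_t)\|=1+O(r^2)$ for $t<T$.

Because $\hat z(w_t)^T(w_{t+1}-w_t)\ge0$, we have $\nabla f(w_t)^T(w_{t+1}-w_t)\ge-O(r^2)$. Thus (9) gives $f(w_{t+1}-w_t)=O(r)$.

Define $u_0=w+\Delta$ and $u_{t+1}=f(u_t)\hat z(u_t)$. Each $u_t$ is a positive multiple of $w_t$, with length $1+O(r+Tr^2)$. Consequently,
$$f(u_t-w)=O(Tr),\qquad0\le t\le T.\tag{11}$$
The same holds for the sequence $u_t'$ started at $w+\Delta'$.

Secondly, the two sequences must separate. The vector $u_{t+1}$ differs from the gradient of $f^2/2$ at $u_t$ by at most $2\delta_1g_1$, and likewise for $u'_{t+1}$. Put $D_t=u_t-u_t'$, and integrate the Hessian along the segment from $u_t'$ to $u_t$. By Lemma 2, (8) and (11),
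$$D_{t+1}=Q^{1/2}(I+E_t)Q^{1/2}D_t+\eta_t,\qquad\|E_t\|=O(Tr),\quad\|\eta_t\|\le4\delta_1g_1.$$
For small $c_0$, we have $\|E_t\|\le1/(4T)$. The vectors $\xi_t=\Lambda^{-t-1/2}Q^{1/2}D_t$ satisfy
$$\xi_{t+1}=(Q/\Lambda)(I+E_t)\xi_t+\zeta_t,\qquad\|\zeta_t\|\le6\delta_1.$$
The matrix $Q/\Lambda$ has norm one and fixes $\xi_0=2(e^T\Delta)e$. Expanding the products and using $(1+\frac1{4T})^T<\frac43$, we get
$$\|\xi_T\|\ge\tfrac23\|\xi_0\|-8T\delta_1\ge\frac r{2\sqrt d}.$$
On the other hand, (8) and (11) give $\|\xi_T\|=O\big(Tr(1+\epsilon)^{-T}\big)$. These bounds contradict each other when $C$ is large. ■

## V. Conclusion

For symmetric log-concave distributions, we determined the worst-case quality of a local maximum of the population L1 dispersion. The ratio to the optimum is at least $\sqrt{2/3}$, and a gap $g_2<g_1/\sqrt2$ removes all non-global maxima. Uniform and Laplace coordinates show that the two constants are optimal. The same statements hold after multiplication by an independent positive scalar with a finite mean, which allows heavy tails.

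For finite datasets, the guarantees were proved for maxima over neighborhoods of prescribed radius and for a perturbed version of PCA-L1. They do not cover every stopping point of the unmodified procedure. It remains open whether $\sqrt{2/3}$ is also the right constant for zero-mean log-concave distributions without symmetry.
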